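# Individually Fair Matchings That Are Stable Against Fair Offers: Existence, Approximation and PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism that matches doctors to hospitals should treat similar doctors similarly, and should give no hospital a reason to hire on its own. Karni, Rothblum and Yona [ITCS 2022] reconciled these goals when all distances between doctors are 0 or 1 and the hospitals' preferences are fair. They asked what happens for general metrics and for discriminatory hospitals, and whether their barrier for Gale-Shapley-like algorithms extends to other algorithms.

We answer these questions for a new ex-ante notion, *offer stability*: no hospital gains by switching to any other lottery over individually fair offers. It implies their weak ex-ante stability and, in the setting they solved, their contract stability. We consider one-to-one markets with strict doctor preferences. Fairness is preference-informed individual fairness in total variation distance.

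* **Existence.** For every similarity metric and all hospital preferences, some allocation is exactly fair and exactly offer stable.

* **Approximation.** For every metric and all hospital scores in $[0,1]$, an algorithm polynomial in the input size and $1/\varepsilon$ finds an exactly fair allocation in which no hospital can use fair offers to obtain more than $O(\log(1/\varepsilon))$ times its utility, plus $\varepsilon$.

* **PPAD-completeness.** Finding an allocation that is fair and offer stable up to a small constant additive error is PPAD-complete. Hardness holds even if all hospitals share one individually fair score, there are four kinds of doctors, and each hospital may use only three simple deviations.

## 1 Introduction

Centralized matching decides where doctors train and where children study. Such mechanisms are usually required to be *stable* [GS62], so that participants have no reason to bypass them. Stability takes the hospitals' preferences as given, and does nothing to prevent very different treatment of two nearly identical doctors.

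Karni, Rothblum and Yona [KRY22] studied this tension through individual fairness [DHP+12, KKRY20]. Given a similarity metric over the doctors, they sought a fair lottery over matchings that no hospital wants to leave for a *fair* alternative. They gave algorithms for *proto-metrics*, where all distances are 0 or 1, with hospitals that are indifferent between similar doctors. They also showed that a class of "local-proposing" algorithms fails once either assumption is dropped. They left open whether solutions exist in general, and whether other algorithms can find them.

### 1.1 This Work: Stability Against Fair Offers

We place the fairness requirement on the *procedure* by which a hospital makes offers. This gives a notion of stability for every metric and all preferences, and leads to the following results.

* **Fair offers compose, and an equilibrium exists.** If all hospitals make individually fair offers, and each doctor uses one lottery number at all hospitals, the outcome is fair with no loss. There are always such offers that fill every seat and that no hospital wishes to change.

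* **Efficient approximations.** One algorithm handles all markets and loses a logarithmic factor in stability. A second handles hospitals that score similar doctors similarly, and has a small additive loss.

* **A barrier for all efficient algorithms.** Unless PPAD problems can be solved in polynomial time, the loss cannot be made arbitrarily small, even with identical fair hospitals. In such a market, each goal alone is trivial: serial dictatorship is stable, and the uniform lottery is fair.

* **Other formulations are infeasible.** Set contract stability, the strong notion proposed in [KRY22], can be incompatible with fairness. So can stability against a uniform lottery held after the matching is drawn. Three doctors suffice in both cases.

### 1.2 Related Work

Kesten and Ünver [KÜ15] and Han [Han24] construct ex-ante stable lotteries that treat students of equal priority fairly. Cookson and Shah [CS25] allow ties on both sides, and Imamura and Kawase [IK26] extend this to discrete-concave valuations. In these works fairness is owed only where the other side is indifferent, so it never overrides a strict preference. Here it does. Devic, Kempe, Sharan and Korolova [DKSK23] derive fairness from uncertainty about merit rather than from a metric. Dwork and Ilvento [DI19] show that individual fairness often fails to compose.

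Fairness constraints make doctors complements: a hospital may have to take one in order to get another. Che, Kim and Kojima [CKK19] use fixed points to handle complementarities in large markets. PPAD-hardness is known for stable hypergraph matchings [KPR+13, Csá26] and for the Hylland-Zeckhauser scheme [CCPY22]. Our markets are bipartite with unit capacities, so the hardness comes from the fairness requirement.

We borrow several tools. A single lottery number is standard in school choice. For proto-metrics, our identity (2) appears in the analysis in [KRY22] of the probabilistic serial rule [BM01]. Price-setting players go back to Arrow and Debreu [AD54]. Exponentially rising prices come from online knapsack [ZCL08], and a logarithmic loss for learning under a budget appears in [ISSS22]. Our reduction starts from Pure-Circuit [DFHM22].

### 1.3 Defining Fairness and Stability

An allocation is fair if, for all doctors $i,j$ and all $k$, the chance that $j$ gets one of $i$'s top $k$ hospitals exceeds $i$'s own chance by at most $d(i,j)$.

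A *fair offer* gives each doctor $i$ an admission probability $q_i$, with $|q_i-q_j|\le d(i,j)$. This is an individually fair classifier in the sense of [DHP+12]. If hospitals tossed separate coins, small advantages would accumulate across them. We instead give each doctor one lottery number, which all hospitals compare with their admission probabilities. A hospital blocks if some other lottery over fair offers gives it more utility without exceeding its capacity in expectation.

For hardness we use a much weaker requirement. In an *open call*, a hospital picks a group of doctors at distance 1 from everyone else, and hires its members in proportion to their availability. Our lower bound applies to every stability notion that excludes profitable open calls. It does not apply to weak ex-ante stability, which ignores deviations that involve partially available doctors.

### 1.4 Positive Results: Existence and Approximation

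**Theorem 1.1 (informal).** *Every market has a fair and offer stable allocation. An exactly fair allocation that is offer stable up to a factor $O(\log(1/\varepsilon))$ and an additive $\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.*

**Overview.** Every profile of fair offers respects the fairness constraints, so it remains to clear the market and satisfy the hospitals. We charge each hospital a virtual price for its seat. For existence, the prices are set in equilibrium. In the algorithm, hospitals learn their offers while their prices rise. In each round one hospital admits everyone, and a final reweighting of the rounds fills every seat exactly.

### 1.5 A Barrier for Efficient Algorithms

**Theorem 1.2 (informal).** *Finding an allocation that is fair and stable against open calls, both up to a small constant, is PPAD-hard. This holds for identical fair hospitals under a general metric, and for identical unfair hospitals under a proto-metric.*

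**Overview.** Consider a hospital that likes doctor $a$ best, then $b$, then $c$, where $a$ and $c$ are similar. A related configuration drives the barrier of [KRY22]. If $c$ is hired elsewhere, the hospital takes $a$ and releases $b$. If $c$ is available, taking $a$ means also taking $c$, so the hospital takes $b$. Thus $b$ is available exactly when $c$ is not. Moreover, $c$ is not used up, so the signal can be copied. A line of further hospitals adds up these signals and compares the sum with a threshold. Together, the two parts simulate cyclic circuits.

**Organization.** Sections 2 and 3 define fairness and stability. Section 4 proves existence, Section 5 gives the algorithms, and Section 6 proves PPAD-completeness. Section 7 lists open questions.

## 2 Definitions and Problem Formulation

A market has a set $\mathcal D$ of $n\ge2$ doctors, a set $\mathcal H$ of $n$ hospitals, and a pseudometric $d:\mathcal D\times\mathcal D\to[0,1]$. Doctor $i$ has a strict order $\succ_i$ over $\mathcal H$. A *top set* of $i$ consists of her $k$ favorite hospitals, for some $k$. A *component* is a connected component of the graph that joins doctors at distance less than 1. For a proto-metric, components are called *clusters*. In computational statements all data are rational.

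An *allocation* is a doubly stochastic matrix $x=(x_{ih})$. The Birkhoff-von Neumann decomposition implements it as a lottery over matchings. We write $x_i(S)=\sum_{h\in S}x_{ih}$, and $x^h$ for the column of $h$. The *load* of a column $y\ge0$ is $|y|=\sum_i y_i$. The *availability* of $i$ to $h$ is

$$\rho_{ih}(x)=1-\sum_{g\succ_i h}x_{ig}.$$

We also use this notation for nonnegative matrices with row sums at most 1. For all these matrices, $\rho_{ih}\ge x_{ih}$. Matrix norms are entrywise.

### 2.1 Fairness

**Definition 2.1** [KKRY20, KRY22]**.** An allocation is *preference-informed individually fair* (PIIF) if, for all $i,j$, row $x_i$ stochastically dominates, according to $\succ_i$, some distribution within total variation distance $d(i,j)$ of $x_j$. It is *$\tau$-PIIF* if this holds with $\min\{d(i,j)+\tau,1\}$ in place of $d(i,j)$.

**Claim 2.2.** *An allocation is $\tau$-PIIF if and only if*

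$$x_j(S)\le x_i(S)+d(i,j)+\tau\qquad\text{for all } i,j \text{ and all top sets } S \text{ of } i.\tag{1}$$

*Proof.* Let $t=\min\{d(i,j)+\tau,1\}$. If $p$ is the distribution in the definition, then $x_i(S)\ge p(S)\ge x_j(S)-t$. Conversely, obtain $p$ from $x_j$ by moving the mass $t$ that $i$ likes most to $i$'s last choice. For every top set $S\neq\mathcal H$, (1) gives $p(S)=(x_j(S)-t)^+\le x_i(S)$. ∎

### 2.2 Hospital Preferences

Hospital $h$ has a *score* $u_h:\mathcal D\to[0,1]$. Its utility for a column $y$ is $U_h(y)=\sum_i u_h(i)y_i$.

In [KRY22], a hospital instead has a random ranking of the doctors. It strictly prefers $y$ to $y'$ if $\sum_i(y_i-y'_i)\Pr[\mathrm{rank}(i)\le k]\ge0$ for all $k$, with strict inequality for some $k$. The ranking is *mutual replacement individually fair* if exchanging any two doctors $i,j$ moves its distribution by at most $d(i,j)$ in total variation.

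Results transfer between the two models. Given a random ranking, its *rank score* is $u_h(i)=\frac1n\sum_{k=1}^n\Pr[\mathrm{rank}(i)\le k]$. A strictly preferred column then has strictly higher utility. For the other direction, we generalize a distribution used in [KRY22, Section 6.3].

**Claim 2.3.** *For every score $u$ there is a random ranking $R_u$ under which a distribution $y$ over doctors is strictly preferred to a distribution $y'$ exactly when it has a higher expected score. Exchanging $i$ and $j$ moves $R_u$ by $|u(i)-u(j)|/n$.*

*Proof.* Let $\bar u$ be the mean score. Rank doctor $i$ first with probability $w_i=(1+u(i)-\bar u)/n$, and order the others uniformly. Then

$$\Pr[\mathrm{rank}(i)\le k]=\frac{k-1}{n-1}+\frac{n-k}{n-1}\,w_i,$$

which gives the first statement. The probability of a ranking depends only on its first entry, so the exchange moves the distribution by $|w_i-w_j|$. ∎

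## 3 Stability

### 3.1 Fair Offers

**Definition 3.1.** A *fair offer* is a vector $q\in[0,1]^{\mathcal D}$ with $|q_i-q_j|\le d(i,j)$ for all $i,j$. A *strategy* is a distribution over fair offers. A *plan* is a joint distribution over profiles $\mathbf q=(q^h)_{h\in\mathcal H}$ of fair offers.

Given a profile, doctor $i$ draws $\xi_i$ uniformly from $(0,1]$. Hospital $h$ admits her if $\xi_i\le q^h_i$, and she chooses the best hospital that admits her. She therefore chooses $h$ with probability

$$X_{ih}(\mathbf q)=(q_i^h-m_{ih})^+,\qquad m_{ih}=\max_{g\succ_i h}q_i^g,$$

where an empty maximum is 0. The *outcome* of a plan $\mu$ is $x(\mu)=\mathbb E_{\mathbf q\sim\mu}X(\mathbf q)$. Its row sums are at most 1. The process serves only to define these probabilities. When they form an allocation, the matching is drawn from a Birkhoff-von Neumann decomposition.

**Lemma 3.2 (Composition).** *The outcome of every plan satisfies (1) with $\tau=0$.*

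*Proof.* Let $S$ be a top set of $i$. Doctor $i$ chooses from $S$ exactly when some hospital in $S$ admits her, so

$$X_i(S)=\max_{h\in S}q^h_i.\tag{2}$$

Doctor $j$ chooses from $S$ only if some hospital in $S$ admits her. Hence $X_j(S)\le\max_{h\in S}q_j^h\le X_i(S)+d(i,j)$. Take expectations. ∎

### 3.2 Offer Stability

Hospital $h$ *deviates* from $\mu$ by drawing its offer $q$ from a strategy $\nu$, independently of the other offers. This gives it the column $y_i=\mathbb E(q_i-m_{ih})^+$. The deviation is *feasible* if $|y|\le1$. By (2), $\mathbb E\,m_{ih}=1-\rho_{ih}(x(\mu))$. The all-ones offer $\mathbf 1$ therefore gives the column $(\rho_{ih})_i$, which is entrywise the largest possible.

**Definition 3.3.** An allocation $x$ is *$\varepsilon$-offer stable* if there is a plan $\mu$ with $\|x-x(\mu)\|_1\le\varepsilon$ such that every feasible deviation $y$ of every hospital $h$ satisfies $U_h(y)\le U_h(x^h)+\varepsilon$. For $\varepsilon=0$ we call $x$ *offer stable*.

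### 3.3 Open-Call Stability

Our weak notion depends only on the allocation.

**Definition 3.4.** Fix an allocation $x$, a hospital $h$ and a component $C$, and let $R=\sum_{i\in C}\rho_{ih}(x)$. The *open call* of $h$ to $C$ is the column $y$ with $y_i=\rho_{ih}/\max\{1,R\}$ for $i\in C$, and $y_i=p\,\rho_{ih}$ for $i\notin C$. Here $p\in[0,1]$ is chosen so that $|y|=1$, which is possible because $\sum_i\rho_{ih}\ge1$. The allocation is *$\varepsilon$-open-call stable* if $U_h(y)\le U_h(x^h)+\varepsilon$ for all open calls.

For comparison, we recall two notions from [KRY22]. An allocation is *weakly ex-ante stable* if no hospital $h$ strictly prefers a distribution $\sigma$ on a set $\mathcal D^*$ such that:

* $|\sigma_i-\sigma_j|\le d(i,j)$ for $i,j\in\mathcal D^*$;
* $\rho_{ih}=1$ for $i\in\mathcal D^*$;
* $\rho_{ih}=0$ for every $i\notin\mathcal D^*$ at distance less than 1 from $\mathcal D^*$.

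When $R\ge1$ and all availabilities in $C$ are 0 or 1, the open call is such a distribution.

Under a proto-metric, preferences are *strictly individually fair* if each hospital orders the clusters deterministically and members of a cluster have the same rank distribution. A lottery is then *contract stable* if, in every matching in its support, no doctor prefers a hospital that holds someone from a cluster it ranks below hers.

**Claim 3.5.**

1. *An $\varepsilon$-offer stable allocation is $\varepsilon$-PIIF and $3\varepsilon$-open-call stable.*
2. *An allocation that is offer stable for the rank scores is weakly ex-ante stable.*
3. *For a proto-metric and strictly individually fair preferences, every lottery implementing such an allocation is contract stable.*

*Proof.* A 0/1 vector that is constant on components is a fair offer. So for every $p\in[0,1]^{\mathcal D}$ that is constant on components, some deviation gives $h$ the column $(p_i\rho_{ih}(x(\mu)))_i$.

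(1) Fairness follows from Lemma 3.2 and Claim 2.2. An open call has the form $y_i=p_i\rho_{ih}(x)$, so some deviation $y'$ has $\|y-y'\|_1\le\varepsilon$. Using it with probability $1/(1+\varepsilon)$, and the zero offer otherwise, is feasible. This gives utility at least $U_h(y)-2\varepsilon$.

(2) Given $\sigma$, let $q_i=\max_{j\in\mathcal D^*}(\sigma_j-d(i,j))^+$. This offer is fair and equals $\sigma$ on $\mathcal D^*$. For $i\in\mathcal D^*$ we have $m_{ih}=0$ almost surely. For $i\notin\mathcal D^*$, either $q_i=0$ or $m_{ih}=1$ almost surely. The deviation to $q$ thus gives exactly $\sigma$, so $h$ does not strictly prefer $\sigma$.

(3) Rank scores are constant on clusters. A violation gives a hospital $h$, a cluster $C$ with $\sum_{i\in C}x_{ih}<\sum_{i\in C}\rho_{ih}$, and a lower-scoring cluster $C'$ with positive mass in $x^h$. A deviation can take from each cluster any total mass up to its availability. So $h$ can move a little mass from $C'$ to $C$ and keep all other totals, contradicting offer stability. ∎

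### 3.4 Two Requirements That Cannot Be Met

A *set contract* [KRY22, Section 3.1.3] lets $h$ name a set $\mathcal D'$ and a distribution $\sigma$ on the other doctors. When $h$ is matched in $\mathcal D'$, it proposes, with some fixed probability, to a doctor drawn from $\sigma$. If she prefers $h$ to her match, the two doctors exchange places. The contract is permitted if $\sigma$ is individually fair on its support and the result is PIIF for all pairs with exactly one member in $\mathcal D'$.

**Claim 3.6.** *There is a market with mutual replacement individually fair preferences in which, for every PIIF lottery, some hospital strictly prefers a permitted set contract.*

*Proof.* Take doctors $a,b,c$ with scores $1,\frac34,0$. Let $d(a,c)=\frac13$, and let the other distances be 1. All hospitals use the ranking $R_u$, which is fair by Claim 2.3. All doctors rank hospital $A$ first.

If $x_{bA}>0$, then $A$ gains by taking $\mathcal D'=\{b\}$ and always proposing to $a$. Otherwise PIIF gives $x_{aA}\le\frac23$, so $A$ has utility at most $\frac23$. It then gains by taking $\mathcal D'=\{a,c\}$ and always proposing to $b$. Both contracts are permitted, since $\sigma$ is a point mass and all relevant pairs are at distance 1. ∎

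The next claim explains why open calls are evaluated ex ante.

**Claim 3.7.** *There is a market with one cluster in which, for every PIIF lottery, some hospital gains in expectation by the following rule: once the matching is drawn, hire uniformly among the doctors who weakly prefer the hospital to their match.*

*Proof.* Let $A\succ_1B\succ_1C$, $A\succ_2C\succ_2B$ and $B\succ_3A\succ_3C$. Let $u_A=(0,0,1)$ and $u_B=(\frac12,0,1)$. Name each matching by the doctors at $A,B,C$, in that order. The rule has the following gains.

| Matching | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| $3\times$ gain of $A$ | 1 | 0 | 1 | 0 | −2 | −2 |
| $4\times$ gain of $B$ | 2 | 0 | 1 | −1 | 1 | 2 |

Suppose neither hospital gains under a PIIF lottery $p$. Since $\{A,B\}$ is a top set of both 1 and 3, we have $p_{231}+p_{321}=p_{123}+p_{213}$. The second row therefore has expectation $p_{123}+p_{312}+3p_{321}$, so these three probabilities vanish. The first row then gives $p_{213}=0$, and hence $p_{231}=0$. So $p_{132}=1$ and doctor 2 envies doctor 1, a contradiction. ∎

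## 4 Fair and Offer Stable Allocations Always Exist

**Theorem 4.1.** *For every pseudometric, all strict doctor preferences and all hospital scores, there is a PIIF and offer stable allocation. It is the outcome of a plan in which the hospitals draw their offers independently.*

*Proof.* Consider a game with the $n$ hospitals and one price setter for each. Hospital $h$ chooses a fair offer, and its price setter chooses $\lambda_h\in[-1,2]$. Their payoffs are, respectively,

$$\sum_i(u_h(i)-\lambda_h)X_{ih}(\mathbf q)\qquad\text{and}\qquad\lambda_h\Big(\sum_iX_{ih}(\mathbf q)-1\Big).\tag{3}$$

A game with finitely many players, compact metric action spaces and continuous payoffs has a mixed Nash equilibrium [Gli52]. Fix one. Let $\mu$ be the product of the hospitals' strategies, let $x=x(\mu)$, and write $\lambda_h$ for the expected price. By independence, the payoff of $h$ is $U_h(x^h)-\lambda_h|x^h|$.

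If $|x^h|>1$, the price setter chooses $\lambda_h=2$. The payoff of $h$ is then negative, while the zero offer gives 0. So all loads are at most 1.

If $|x^h|<1$, then $\lambda_h=-1$, and all coefficients $u_h(i)-\lambda_h$ are positive. Since $h$ does not gain by offering $\mathbf 1$, we have $x_{ih}=\rho_{ih}$ for every $i$. All rows then sum to 1, and the total load is $n$. This is impossible when all loads are at most 1 and one is smaller.

Thus all loads are 1. Row sums are at most 1, so $x$ is an allocation. It is PIIF by Lemma 3.2.

Let $y$ be a feasible deviation of $h$. Mixing it with the offer $\mathbf 1$ raises its load to exactly 1 and does not lower its utility, so assume $|y|=1$. The equilibrium condition then reads $U_h(y)-\lambda_h\le U_h(x^h)-\lambda_h$. ∎

Using rank scores gives the ordinal form of the theorem. For arbitrary random rankings, there is a PIIF allocation that is the outcome of a plan from which no hospital has a feasible deviation it strictly prefers.

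## 5 Efficient Algorithms for Approximate Stability

### 5.1 A Sub-Routine: Strategies on a Grid

Fix an integer $N$, and let $D_{ij}=\lfloor Nd(i,j)\rfloor$. Define the polytope

$$P_N=\big\{a\in[0,1]^{\mathcal D\times[N]}:\ a_{ik}\ge a_{jl}\text{ whenever }k\le l-D_{ij}\big\}.$$

The constraints include the case $i=j$.

**Claim 5.1.**

1. *Every $a\in P_N$ describes a strategy whose offers have entries in $\frac1N\mathbb Z$ and satisfy $\Pr[q_i\ge k/N]=a_{ik}$.*
2. *For every strategy $\nu$ there is an $a\in P_N$ whose column, against any plan, is entrywise at most that of $\nu$ and within $n^2/N$ of it in $\ell_1$.*
3. *If each hospital $g$ independently uses $a^g\in P_N$, then*

$$x_{ih}=\frac1N\sum_{k=1}^Na^h_{ik}\prod_{g\succ_ih}(1-a^g_{ik}).\tag{4}$$

*Proof.* (1) Draw $\theta$ uniformly from $(0,1]$, and let $Nq_i$ count the indices $k$ with $a_{ik}\ge\theta$. Since $a_{ik}$ is nonincreasing in $k$, we have $Nq_i\ge k$ exactly when $a_{ik}\ge\theta$. The constraints give $Nq_i\ge Nq_j-D_{ij}$, so $q$ is fair.

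(2) Given a fair offer $q$, let $Nq'_i$ be the minimum over $j$ of $\lfloor Nq_j\rfloor$ plus the shortest-path distance from $j$ to $i$ under the lengths $D$. Then $q'\le q$ and $|Nq_i'-Nq_j'|\le D_{ij}$. A simple path involves at most $n$ roundings, including the initial one, so fairness of $q$ gives $q_i'\ge q_i-n/N$. The vector of indicators of the events $Nq_i'\ge k$ lies in $P_N$. Let $a$ be its expectation under $\nu$.

(3) Condition on $\xi_i\in(\frac{k-1}N,\frac kN]$. ∎

### 5.2 Arbitrary Metrics and Preferences

**Theorem 5.2.** *Given any market and $\varepsilon\in(0,\frac12]$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It outputs a plan whose outcome $x$ is a PIIF allocation, and every feasible deviation $y$ of every hospital $h$ satisfies*

$$U_h(y)\le O(\log(1/\varepsilon))\cdot U_h(x^h)+\varepsilon.$$

Let $K\ge2$ be the least integer with $172K2^{-K}\le\varepsilon$. Set

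$$\eta=2^{-K},\qquad N=n^2/\eta,\qquad T=8n^2/\eta^2,\qquad\alpha=\eta N/(4n).$$

Then $n/T\le1/(20K)\le1/40$.

**Algorithm 1: Learn, Fill and Reweight.** For every $h$, initialize $z_h=F_h=0$ and $G_h=0\in\mathbb R^{\mathcal D\times[N]}$. In rounds $t=1,\dots,T$:

1. Set the price $\lambda_h^t=2^{\lfloor10Kz_h\rfloor-K}$. If $\lambda^t_h\ge1$, let $a_h^t=0$. Otherwise, let $a^t_h$ be the Euclidean projection of $\alpha G_h$ onto $P_N$, with entries rounded down to multiples of $\eta/(2n)$.
2. Choose a hospital $g_t$ with the smallest $F_h$ as the *filler*. In the plan $\mu_t$, the filler offers $\mathbf 1$, and every other $h$ independently uses $a_h^t$.
3. Let $Y^t_h(a)$ be the column that $h$ would obtain by deviating from $\mu_t$ to $a$. By (4), it is linear in $a$. For every $h$, including the filler, add $|Y_h^t(a_h^t)|/T$ to $z_h$. Add to $G_h$ the gradient of
$$f_h^t(a)=U_h(Y^t_h(a))-\lambda_h^t|Y^t_h(a)|.$$
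4. Add $|Y^t_{g_t}(\mathbf 1)|/T$ to $F_{g_t}$.

After round $T$, let $M_{hg}=\frac1T\sum_{t:\,g_t=g}|x(\mu_t)^h|$, and solve $Mw=\mathbf 1$. Output the plan that follows $\mu_t$ with probability $w_{g_t}/T$.

Rounding is monotone, so $a_h^t\in P_N$. It also keeps all bit lengths polynomial. Projection is a convex quadratic program, so the running time is polynomial. A hospital uses $a_h^t=0$ once $z_h\ge1/10$. Hence $z_h\le1/10+n/T\le1/8$ throughout, and prices never exceed 1.

**Proof outline.** Claim 5.3 shows that the weights clear the market and are close to uniform. Claim 5.4 bounds the value of a deviation under uniform weights. Passing between the two costs a constant factor.

**Claim 5.3.** *The system $Mw=\mathbf 1$ has a unique solution, which lies in $[\frac12,2]^{\mathcal H}$. The weights $w_{g_t}/T$ sum to 1, and the outcome is an allocation.*

*Proof.* We have $M_{hh}=F_h$ and $\sum_{g\ne h}M_{hg}\le z_h\le\frac18$. The filler admits everyone, so each round has total load $n$. The average of the $F_h$ therefore lies in $[\frac78,1]$. By the choice of fillers, any two of them differ by at most $n/T$. Hence $F_h\in[\frac34,\frac98]$.

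It follows that the map $w\mapsto\big((1-\sum_{g\ne h}M_{hg}w_g)/F_h\big)_h$ is a contraction in the maximum norm and sends $[\frac12,2]^{\mathcal H}$ into itself. Its fixed point is the solution. Under these weights every load is 1, so the total load is $n$. The total load is also $n$ times the total weight. Thus the weights sum to 1, and so does every row. ∎

Fix a hospital $h$, drop its index, and let $W=\frac1T\sum_tU(Y^t(a^t))$.

**Claim 5.4.** *If a strategy $\nu$ has average column $\bar y=\frac1T\sum_tY^t(\nu)$ with $|\bar y|\le1$, then $U(\bar y)\le41KW+43K\eta$.*

*Proof.* Before rounding, Step 1 is follow-the-regularized-leader with a Euclidean regularizer. For any sequence of linear rewards, its regret against $a$ is at most $\|a\|_2^2/(2\alpha)+\alpha T\max_t\|\nabla f^t\|_2^2$ [Sha12, Chapter 2]. Here $\|a\|_2^2\le nN$ and $\|\nabla f^t\|_2^2\le n/N$, so the regret is at most $\eta T/2$. Rounding costs at most $\eta/2$ per round. Once the price is 1, the zero offer is optimal and adds no regret.

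Writing $\Pi=\frac1T\sum_t\lambda^t|Y^t(a^t)|$, we obtain

$$\frac1T\sum_tf^t(a)\le W-\Pi+\eta\qquad\text{for all }a\in P_N.\tag{5}$$

Taking $a=0$ gives $\Pi\le W+\eta$.

Let $\lambda^*$ be the price determined by the final value of $z$. If $\lambda^*>\eta$, then $z$ increased by at least $\frac1{10K}-\frac nT\ge\frac1{20K}$ during the rounds with price $\lambda^*/2$. In either case,

$$\lambda^*\le\eta+40K\Pi\le\eta+40K(W+\eta).$$

Round $\nu$ to a point $a\in P_N$ by Claim 5.1. This loses at most $\eta$ in utility and keeps the average load at most 1. Since $\lambda^t\le\lambda^*$ for all $t$, (5) gives $U(\bar y)\le W+2\eta+\lambda^*$. The claim follows. ∎

*Proof of Theorem 5.2.* By Claim 5.3 and Lemma 3.2, $x$ is a PIIF allocation. In round $t$, the actual column of $h$ is at least $Y^t(a^t)$, so $W\le2U_h(x^h)$.

Consider a feasible deviation $\nu$ with column $y$. Its unweighted average column satisfies $\bar y/2\le y\le2\bar y$. Apply Claim 5.4 to the strategy that uses $\nu$ or the zero offer with equal probability. This gives

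$$U_h(y)\le4U_h(\bar y/2)\le328K\,U_h(x^h)+172K\eta.$$

By the choice of $K$, the last term is at most $\varepsilon$ and $K=O(\log(1/\varepsilon))$. ∎

### 5.3 Scores That Vary Slowly with the Metric

Call the scores *$\kappa$-fair* if $|u_h(i)-u_h(j)|\le\kappa\,d(i,j)$ whenever $d(i,j)<1$. Strictly individually fair preferences have $\kappa=0$. For small $\kappa$, we can protect even against unfair deviations.

**Theorem 5.5.** *For $\kappa$-fair scores and $\tau\in(0,1)$, one can find, in time polynomial in the input size and $1/\tau$, a $\tau$-PIIF allocation $x$ such that $U_h(y)\le U_h(x^h)+\kappa+2\tau$ whenever $|y|\le1$ and $0\le y_i\le\rho_{ih}(x)$ for all $i$.*

*Proof.* Let $\omega=\kappa+\tau$. Hospital $h$ keeps a cutoff $c_h$, initially 1, and makes the fair offer

$$q_i^h=\min\{1,(u_h(i)-c_h)^+/\omega\}.$$

While some hospital has load below $1-\tau/n$, lower its cutoff by $\omega\tau/n^2$. This raises its load by at most $\tau/n$ and raises no other load, so all loads stay at most 1. If a cutoff reaches $-\omega$, every doctor is fully matched, all loads equal 1, and the process stops. There are therefore $O(n^3/\tau^2)$ steps.

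Let $X$ be the final outcome. Increase its entries to obtain an allocation $x$. This adds total mass at most $\tau$, so $x$ is $\tau$-PIIF.

Fix $h$ and $y$, and let $\lambda=(c_h+\omega)^+\le1+\omega$. If $u_h(i)>\lambda$, then $q_i^h=1$, so $X_{ih}=\rho_{ih}(X)\ge y_i$. If $X_{ih}>0$, then $u_h(i)>c_h$, so $\max\{u_h(i),\lambda\}\le u_h(i)+\omega$. Hence

$$U_h(y)\le\lambda+\sum_i(u_h(i)-\lambda)^+X_{ih}=\lambda(1-|X^h|)+\sum_i\max\{u_h(i),\lambda\}X_{ih}\le U_h(X^h)+\omega+\tau.$$

Finally, $U_h(X^h)\le U_h(x^h)$. ∎

## 6 PPAD-Completeness

**Theorem 6.1.** *Let $\varepsilon_0=10^{-11}$. Finding an $\varepsilon_0$-PIIF and $\varepsilon_0$-open-call stable allocation is PPAD-hard. This holds even when all hospitals have the same score $u$, there are three components, and scores and distances are determined by a partition of the doctors into four kinds. One may also require either of the following:*

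1. *$|u(i)-u(j)|\le d(i,j)$ for all $i,j$;*
2. *$d$ is a proto-metric.*

In the first case, the ranking $R_u$ of Claim 2.3 is mutual replacement individually fair, and it compares distributions exactly as $u$ does. The theorem thus covers fair preferences in the sense of [KRY22], with the error measured in $u$.

**Proof outline.** We encode the value of a wire as the availability of one doctor. Claim 6.3 shows that the gadgets barely interfere with one another. Claim 6.4 analyzes the hospitals that negate and copy a wire. Claim 6.5 analyzes the hospitals that add the copies and remove the accumulated error.

### 6.1 The Circuit Problem

An instance of Pure-Circuit is a circuit, possibly cyclic, in which each wire is the output of exactly one gate. A solution gives each wire a value in $\{0,1,\bot\}$, subject to the following conditions.

* A NOT or NOR gate outputs 1 if all its inputs are 0, and outputs 0 if some input is 1.
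* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 6.2** [DFHM22, Corollary 2.3]**.** *Pure-Circuit with NOT, two-input NOR and PURIFY gates is PPAD-complete, even if each wire is the input of exactly one gate.*

Insert a NOT gate before each PURIFY gate, and let the latter negate its input. The circuit now consists of *cells* with one input and one output, two inputs and one output, or one input and two outputs. It suffices to satisfy three conditions.

* **(C1)** If all inputs are 0, all outputs are 1.
* **(C2)** If some input is 1, all outputs are 0.
* **(C3)** In a cell with two outputs, at least one output is in $\{0,1\}$.

### 6.2 The Market

Let $\delta=10^{-5}$. Each cell has six *inverter* hospitals and five *line* hospitals $B_1,\dots,B_5$. If the cell has one input, all six inverters read it. If it has two, three inverters read each. Hospital $B_5$ produces the first output, and $B_3$ produces the second, if there is one.

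There are three kinds of *real* doctors, each with a value $v$ and an ordered short list.

| Kind | $v$ | One for each | Short list |
|---|---|---|---|
| star | 4 | inverter $A$ | $A$ |
| plain | 3 | inverter $A$ | $A$, then $B_1,\dots,B_5$ of the same cell |
| signal | 1 | wire | its producer, then the inverters that read it |

Let $n_0$ be the number of real doctors. Add $\lceil4n_0/\delta\rceil$ *reserve* hospitals. A real doctor ranks her short list first, then the reserve hospitals, and then all remaining hospitals, which we call her *tail*. Add *dummy* doctors, of value 0 and with arbitrary preferences, until the two sides have equal size.

Doctors of the same kind are at distance 0. Stars and signals are at distance $\delta$ in case 1 of the theorem, and at distance 0 in case 2. All other distances are 1. The common score is $u=\delta v/4$, which satisfies the condition of case 1.

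Fix an $\varepsilon_0$-PIIF and $\varepsilon_0$-open-call stable allocation $x$. From now on we measure utility in $v$. Since $4\varepsilon_0/\delta\le\delta$, no open call gains more than $\delta$. Also, $x$ is $\delta$-PIIF. If a component has total availability $R$ to a hospital, and all its values are at least $\gamma$, then the open call shows that

$$\text{the hospital has utility at least }\gamma\min\{1,R\}-\delta.\tag{6}$$

For a wire with signal $c$ and producer $B$, assign the value 0 if $x_{cB}\ge1-30\delta$, the value 1 if $x_{cB}\le30\delta$, and $\bot$ otherwise.

### 6.3 The Allocation Solves the Circuit

A real doctor is a *stranger* to a hospital if the hospital is in her tail.

**Claim 6.3.** *At every inverter or line hospital, strangers have total availability at most $3\delta$.*

*Proof.* The total utility of all hospitals is at most $4n_0$, so some reserve hospital has utility at most $\delta$. By (6), the availability to it of stars and signals totals at most $2\delta$, and that of plain doctors at most $\delta$. A stranger ranks this reserve hospital above the hospital in question, so her availability to the latter is no larger. ∎

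In particular, strangers contribute at most $12\delta$ to the utility of such a hospital.

**Claim 6.4.** *Let $A$ be an inverter with plain doctor $b$. If its input is 0, then $x_{bA}\le\frac1{12}$. If its input is 1, then $x_{bA}\ge\frac{11}{12}$.*

*Proof.* Let $a$ be the star of $A$, and let $c$ be the signal of its input. All real doctors other than $a,b,c$ are strangers to $A$.

Suppose the input is 0. Then $\rho_{aA}=1$ and $\rho_{cA}\le30\delta$. The open call to stars and signals therefore hires $a$ with probability at least $1/(1+33\delta)$. So $A$ has utility at least $4-133\delta$. Its utility is also at most $4-x_{bA}$, which gives $x_{bA}\le133\delta$.

Suppose the input is 1, and let $m=1-\rho_{cA}$. Apply (1) to the top set of $c$ that ends at $A$. This gives

$$x_{aA}\le m+x_{cA}+2\delta.$$

Since $\rho_{bA}=1$, (6) shows that $A$ has utility at least $3-\delta$. Stars other than $a$ have mass at most $3\delta$ at $A$, so the utility is at most $3+x_{aA}-2x_{cA}+3\delta$. Hence $2x_{cA}\le x_{aA}+4\delta$. Combining the two inequalities,

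$$x_{cA}\le m+6\delta,\qquad x_{aA}\le2m+8\delta.$$

The utility is also at most $3x_{bA}+4x_{aA}+x_{cA}+12\delta$. It follows that $1-x_{bA}\le3m+17\delta\le3(m+6\delta)$.

At the first inverter on $c$'s list, $m\le30\delta$. From one inverter to the next, $m$ grows by $x_{cA}$, so $m+6\delta$ at most doubles. There are at most six inverters on the list. Therefore $1-x_{bA}\le3\cdot2^5\cdot36\delta<\frac1{12}$. ∎

Fix a cell, and let $s_t$ be the total availability of its six plain doctors to $B_t$. For $t\le4$, the difference $s_t-s_{t+1}$ is their mass at $B_t$. In particular, $s_t-1\le s_{t+1}\le s_t$.

**Claim 6.5.**

1. *If $B_t$ produces no wire, then $s_{t+1}\le(s_t-1)^++5\delta$.*
2. *If $B_t$ produces a wire and $s_t\ge1$, the wire has value 1.*
3. *If $B_t$ produces a wire and $s_t\le5\delta$, the wire has value 0.*

*Proof.* (1) The utility of $B_t$ is at most $3(s_t-s_{t+1})+12\delta$. By (6), it is at least $3\min\{1,s_t\}-\delta$.

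(2) Let $c$ be the signal of the wire. All stars are strangers to $B_t$, so its utility is at most $3-2x_{cB_t}+3\delta$. By (6), it is at least $3-\delta$. Thus $x_{cB_t}\le2\delta$.

(3) Doctor $c$ ranks $B_t$ first, so by (6) the utility is at least $1-\delta$. It is at most $x_{cB_t}+15\delta+12\delta$. Thus $x_{cB_t}\ge1-28\delta$. ∎

*Proof of Theorem 6.1.* The market has polynomial size. We check the three conditions using Claims 6.4 and 6.5.

(C1) If all inputs are 0, then $s_1\ge5.5$. Hence $s_t\ge1$ for all $t\le5$, and all outputs are 1.

(C2) Suppose some input is 1. If the cell has one input, then $s_1\le\frac12$. So $s_5\le s_3\le s_2\le5\delta$, and all outputs are 0. If it has two inputs, then $s_1\le3.25$, and $B_1,\dots,B_4$ produce no wire. Hence $s_4\le0.25+15\delta<1$ and $s_5\le5\delta$, so the output is 0.

(C3) If $s_3\ge1$, the output of $B_3$ is 1. Otherwise $s_4<1$. Since $B_4$ produces no wire, $s_5\le5\delta$, and the output of $B_5$ is 0. ∎

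**Remark.** Multiplying the score in case 1 by $\kappa\in(0,1]$ makes it $\kappa$-fair. So for $\kappa$-fair scores, achieving $\varepsilon_0$-PIIF and $\varepsilon_0\kappa$-open-call stability is PPAD-hard. Unless PPAD problems can be solved in polynomial time, the term $\kappa$ in Theorem 5.5 is optimal up to a constant factor.

### 6.4 Membership in PPAD

**Theorem 6.6.** *Finding an $\varepsilon$-offer stable allocation together with its plan, with $1/\varepsilon$ given in unary, is in PPAD. For every fixed rational $\varepsilon\in(0,\varepsilon_0/3]$ it is PPAD-complete, and so is the problem in Theorem 6.1.*

*Proof.* Completeness follows from membership, Claim 3.5 and Theorem 6.1. For membership, assume $\varepsilon\le1$, and let $\eta=\varepsilon/(22n)$ and $N=\lceil4n^2/\varepsilon\rceil$. Consider the game (3) on the polytope $\Omega=P_N^{\mathcal H}\times[-1,2]^{\mathcal H}$, with outcomes given by (4).

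Each payoff is linear in the player's own variables. Let $\Gamma(z)$ collect the players' own gradients, and let $\Phi(z)$ be the Euclidean projection of $z+\Gamma(z)$ onto $\Omega$. The map $\Phi$ is computable in polynomial time and has a polynomial Lipschitz constant. For such maps, finding $z$ with $\|\Phi(z)-z\|_2\le\gamma$ is in PPAD [EY10]. The optimality condition for projections gives

$$\langle\Gamma(z),z'-z\rangle\le\gamma\,(\operatorname{diam}\Omega+\|\Gamma(z)\|_2)\qquad\text{for all }z'\in\Omega.$$

For an inverse-polynomial $\gamma$, no player can therefore gain more than $\eta$. Let $X$ be the outcome at such a point, and let $L_h=|X^h|$.

If $L_h>1+2\eta$, the price setter's condition gives $\lambda_h>\frac32$. Hospital $h$ would then gain more than $\frac12$ by offering zero. So all $L_h\le1+2\eta$.

If some $L_h<1-2\eta$, then $\lambda_h<-\frac12$. Comparing with the offer $\mathbf 1$ gives $\sum_i(\rho_{ih}(X)-X_{ih})\le2\eta$, so the total load is at least $n-2\eta$. Whether or not this happens, the total load is at least $n-2n\eta$, and $|L_h-1|\le2n\eta$ for all $h$.

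Divide $X$ by $1+2\eta$, and increase entries to obtain an allocation $x$. Then $\|x-X\|_1\le6n\eta\le\varepsilon$.

Let $y$ be a feasible deviation of $h$. If $|y|<L_h$, mix it with the offer $\mathbf 1$ until its load is $L_h$, which does not lower its utility. We may thus assume that $|y|$ is within $2n\eta$ of $L_h$. Rounding the deviation to the grid changes its payoff by at most $2n^2/N$. Since $|\lambda_h|\le2$,

$$U_h(y)\le U_h(X^h)+\eta+\frac{2n^2}N+4n\eta\le U_h(x^h)+11n\eta+\frac{2n^2}N\le U_h(x^h)+\varepsilon.\qquad∎$$

## 7 Open Questions

The main gap is between the logarithmic factor of Theorem 5.2 and the small constant of Theorem 6.1. Can an efficient algorithm guarantee every hospital a constant fraction of its best fair deviation?

Our reduction uses scores, or random rankings. We do not determine the complexity when rankings are deterministic and a deviation must be a stochastic improvement. Offer stability also concerns one hospital at a time, and we do not know whether fairness is compatible with stability against coalitions of hospitals that coordinate their offers.
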